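\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{The Exact Value of Concurrent Cops and Robber}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{concurrent cops and robber (CCCR)} game the two players move at
the same time, and the \emph{value} of a position is the expected time to
capture under optimal play. The \emph{capture time} $CT(G)$ is the largest
value of a position on the graph $G$. We ask what kind of numbers these are.
For a single cop on a finite cop-win graph we obtain three answers.
\begin{enumerate}
\item The fields $\mathbb{Q}(CT(G))$ are exactly the real number fields.
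\item The value of a position on a graph with at most $n$ nodes can have
algebraic degree $2^{\Omega(\sqrt{n}/\log n)}$.
\item Deciding which of two given positions has the larger value is
PosSLP-hard, even when both values are rational.
\end{enumerate}
\end{abstract}

\section{Introduction}

Konstantinidis and Kehagias \cite{KK} studied the \emph{concurrent cops and
robber (CCCR)} game, the version of the classical game \cite{NW} in which
neither player sees the other's move before making his own. They showed that
concurrency does not change the cop number, that the game has a value, and
that value iteration converges to it.

In the turn-based game the capture time of one cop is an integer and can be
found in polynomial time \cite{HM}. Three of the four examples in \cite{KK}
also have integer values. For the fourth, a graph with ten nodes, a value is
reported only numerically, as $18.82\ldots$\ . What kind of number can such a
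value be, and can it be found exactly? One might expect strong restrictions.
The game has no chance moves and no numerical parameters, both players use the
same undirected graph, and this graph must be cop-win. We show that
nevertheless every real number field occurs.

The paper proceeds as follows. Section \ref{sec2} recalls the game and
introduces the graphs which we use. In Section \ref{sec3} we prove the main
result: \emph{every real number field is generated by the capture time of one
cop on a cop-win graph}. In Section \ref{sec4} we show, in the same setting,
that (a) the degree of a value can be exponential in $\sqrt{n}/\log n$ and
(b) comparing two values is PosSLP-hard. Section \ref{sec5} describes earlier
work and Section \ref{sec6} lists open questions.

\section{Preliminaries\label{sec2}}

All graphs are finite, simple and undirected, and there is always one cop. We
write $N[x]$ for the closed neighborhood of $x$ and $d(x,y)$ for distance. A
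\emph{real number field} is a subfield of $\mathbb{R}$ of finite degree over
$\mathbb{Q}$; it need not be totally real.

\subsection{The Game and Its Value}

A \emph{position} on $G=(V,E)$ is a pair $(x,y)$, with the cop at $x$ and the
robber at $y$. In each round they simultaneously choose $x'\in N[x]$ and
$y'\in N[y]$. The robber is captured if $x'=y'$, or if $x'=y$ and $y'=x$
(\emph{en passant}); in both cases the next position is $(x',x')$. A robber
move to a node outside $N[x]$ is \emph{safe}: it cannot lead to capture in the
current round. The cop minimizes, and the robber maximizes, the expected number
of rounds until capture.

Let $G$ be cop-win, i.e., let one cop win the turn-based game. By \cite{KK}
every position has a finite value $v(x,y)$. We have $v(x,x)=0$ and, for
$x\neq y$,
\begin{equation}
v(x,y)=1+\mathbf{Val}\left[\,v(\text{next position})\,\right]_{x'\in
N[x],\,y'\in N[y]}, \label{opt}
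\end{equation}
where $\mathbf{Val}$ denotes the value of a matrix game.\footnote{We charge
the unit cost to the current position, in agreement with the payoff function
and the examples of \cite{KK}.} The \emph{capture time} is
$CT(G)=\max_{x,y}v(x,y)$.

We will find values with the following standard principle.

\begin{lemma}
\label{check}Let $G$ be cop-win, and let $g:V^{2}\to[0,\infty]$ and
$f:V^{2}\to[0,\infty)$ vanish at the positions $(x,x)$.
\begin{enumerate}
\item Suppose that at every position either $v\leq g$, or the cop has a mixed
move with $1+\mathbb{E}g(\text{next position})\leq g$ against every robber
move. Then $v\leq g$ everywhere.
\item Suppose that at every position either $v\geq f$, or the robber has a
mixed move with $1+\mathbb{E}f(\text{next position})\geq f$ against every cop
move. Then $v\geq f$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the time of capture and put $g'=\min(g,v)$. At every position
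with $x\neq y$ the cop has a move with $1+\mathbb{E}g'\leq g'$: the given move
where $g<v$, and an optimal move in (\ref{opt}) elsewhere. If he always plays
it, summing over $t$ rounds gives $\mathbb{E}\min(\tau,t)\leq g'$. Hence
$v\leq g'$. Likewise, with $f'=\max(f,v)$, the robber can guarantee
$\mathbb{E}\min(\tau,t)+\Pr(\tau>t)\max f'\geq f'$. As $t\to\infty$, either the
first term tends to infinity or the second tends to zero, so
$\mathbb{E}\tau\geq f'$.
\end{proof}

Thus, to prove a list of bounds on values, it suffices to check each bound for
one round while assuming the whole list for the next position.

\begin{lemma}
\label{alg}On a cop-win graph every value is a real algebraic number.
\end{lemma}

\begin{proof}
By Lemma \ref{check}, $v$ is the only nonnegative solution of (\ref{opt}) with
$v(x,x)=0$. It is therefore defined by a first-order formula over $\mathbb{R}$
with integer coefficients, and Tarski's quantifier elimination applies.
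\end{proof}

\subsection{Cones with Tails}

\begin{definition}
A \emph{tail of length $L$} at a node $y$ is a path of $L$ new nodes, one end
of which is joined to $y$. A \emph{cone with tails} over a graph $H$ is
obtained by adding an \emph{apex} $z$ adjacent to all nodes of $H$, and then
attaching one tail to each of some nodes of $H$.
\end{definition}

Such a graph is cop-win: the turn-based cop starts at $z$ and walks toward the
robber.

\begin{lemma}
\label{tail}Let $y$ have a tail of length $L$, and let the cop be at a node
$x$ which is not on this tail. If the robber is on the tail, or at $y\neq x$,
then the value is at least $L+d(x,y)$. Equality holds if the robber is on the
tail and $d(x,y)\leq1$.
\end{lemma}

\begin{proof}
The robber can run to the end of the tail and wait. In the case of equality,
the cop can walk to the end of the tail and the robber cannot get past him.
\end{proof}

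\begin{example}
\label{wheel}\normalfont Let $H$ be the cycle with five nodes, without tails.
Then $v(z,y)=5$ and $v(u,y)=6$ for distinct $u,y\in H$. Indeed, from $u$ the
cop returns to $z$, while the robber makes a safe move. At $(z,y)$ both players
choose uniformly from the three nodes of $N[y]\setminus\{z\}$, which gives
$1+\frac{2}{3}\cdot6=5$. The robber gains nothing by moving to $z$, because of
the en passant rule, and the cop gains nothing by moving elsewhere.
\end{example}

\section{Number Fields\label{sec3}}

In Example \ref{wheel} all wrong guesses of the cop are equally bad. We will
perturb this situation, so that a wrong guess $u$ is slightly better for the
cop when it is adjacent to all of the robber's best next moves. This relation
is a partial order, and its chains will supply the terms of an equation for the
capture time.

\subsection{From an Equation to a Graph}

\begin{definition}
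Let $K$ be a nonempty finite set of integers, all at least $2$, and let
$q>\max K$ be an integer. The \emph{block} $B=B_{K,q}$ is the family of all
subsets of $\{1,\ldots,2q\}$ whose size lies in $K\cup\{q\}$. Put
\[
h_{k}(X)=\frac{1}{X}-\frac{2}{X+k},\qquad
Q_{B}(X)=\sum_{A_{0}\supsetneq A_{1}\supsetneq\cdots\supsetneq A_{j}}
h_{|A_{1}|}(X)\cdots h_{|A_{j}|}(X).
\]
The sum is over all $j\geq0$ and all chains of members of $B$ containing a
fixed point; a chain with $j=0$ contributes $1$. We let $s_{B}=Q_{B}(\infty)$
be the number of members containing that point.
\end{definition}

\begin{lemma}
\label{realize}For every finite set $\mathcal{B}$ of blocks there is an
$S_{0}$ with the following property. Let $B_{1},\ldots,B_{m}\in\mathcal{B}$,
with repetitions allowed, and put $Q=\sum_{i}Q_{B_{i}}$ and
$s=\sum_{i}s_{B_{i}}$. If an integer $n\geq4s$ and a real number $S\geq S_{0}$
satisfy
\begin{equation}
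n+Q(S)=S/6, \label{main}
\end{equation}
then some cone with tails $G$ has $CT(G)=S+\lfloor S\rfloor-4$.
\end{lemma}

\begin{proof}
Asymptotic notation refers to $S\to\infty$ with $\mathcal{B}$ fixed. Since
$Q(S)=(1+o(1))s$, we have $n\to\infty$. We first construct $G$ and then compute
its values.

\medskip\noindent\underline{\textbf{Part 1}}. Take three copies of the list
$B_{1},\ldots,B_{m}$ and let $\Omega$ be the Cartesian product of the $3m$
ground sets. On every axis-parallel line of $\Omega$ place the block belonging
to that axis. Let $\mathcal{A}$ be the family of all sets so obtained, and let
$\mathcal{A}'$ consist of those coming from the first two copies of the list.
Members on different lines share at most one point, so neither contains the
other. Every $\omega\in\Omega$ lies in exactly $3s$ members, which we list as
$A_{1}(\omega),\ldots,A_{3s}(\omega)$.

Let $I_{1}=\{1,\ldots,3s\}$, $I_{2}$ and $I_{3}$ be disjoint sets with
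\[
|I_{2}|=2n-1-3s,\qquad|I_{3}|=n+3s.
\]
Let $a$ range over the vector space over $\mathbb{F}_{2}$ with basis $e_{i}$,
$i\in I_{1}\cup I_{2}\cup I_{3}$. The nodes of $H$ are the \emph{high rooms}
$t(\omega,a)$, the \emph{low rooms} $b(\omega,a)$ and the \emph{connectors}
$c(A,a)$, where $\omega\in\Omega$ and $A\in\mathcal{A}$. Its edges are
\[
\begin{array}{ll}
t(\omega,a)\sim c(A,a) & \text{for }\omega\in A\in\mathcal{A},\\
b(\omega,a)\sim c(A,a) & \text{for }\omega\in A\in\mathcal{A}',\\
b(\omega,a)\sim c(A_{i}(\omega),a+e_{i})\quad & \text{for }i\in I_{1},\\
b(\omega,a)\sim t(\omega,a+e_{i}) & \text{for }i\in I_{2},\\
t(\omega,a)\sim t(\omega,a+e_{i}) & \text{for }i\in I_{3}.
\end{array}
\]
A connector $c(A,a)$ has at most $3|A|=O(1)$ neighbors in $H$. Let $G$ be the
cone over $H$ with a tail of length $L=\lfloor S\rfloor-4$ at every connector.

We say that $c(A',a)$ \emph{covers} $c(A,a)$ if $A'\supsetneq A$. The graph has
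two properties.
\begin{enumerate}
\item[(P1)] If $y\in H$, and $u\notin\{y,z\}$ does not cover $y$, then $y$ has
a high neighbor outside $N[u]$.
\item[(P2)] If $u$ covers $c$, then all high neighbors of $c$ lie in $N[u]$,
but some low neighbor of $c$ does not.
\end{enumerate}

Property (P1) is clear if $u$ is on a tail, so let $u\in H$. Suppose that
$y=c(A,a)$. A connector adjacent to all high neighbors of $y$ equals or covers
$y$. If $u$ is a room, all high rooms in $N[u]$ have the same first coordinate,
whereas $|A|\geq2$. Now suppose that $y$ is a room with coordinates
$(\omega,a)$. It has at least three high neighbors $t(\omega,a+e_{i})$. Let
$a'$ be the second coordinate of $u$. If $a'\neq a$, then $N[u]$ contains at
most two of these neighbors, because at most two vectors $a+e_{i}$ are within
Hamming distance one of $a'$. If $a'=a$, it contains none, because
$I_{2}\cap I_{3}=\emptyset$.

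For (P2), let $c=c(A,a)$, and choose $\omega\in A$ and $i$ with
$A=A_{i}(\omega)$. The only neighbor of $b(\omega,a+e_{i})$ with second
coordinate $a$ is $c$, so this low room is outside $N[u]$. The assertion about
high neighbors is immediate.

\medskip\noindent\underline{\textbf{Part 2}}. Put
$\nu_{k}=-Sh_{k}(S)=\frac{S-k}{S+k}$, which lies in $(0,1)$ for all set sizes
$k$ that occur. We prove the following list by Lemma \ref{check}.
\begin{enumerate}
\item[(i)] $v(z,t)=S-1$ for high rooms $t$, $v(z,b)=S-2$ for low rooms $b$,
and $v(z,y)\leq S-2$ for all other $y$.
\item[(ii)] $v(u,y)\leq S$ for all $u\in H$ and all $y$, and $v(u,y)\geq S$
under the hypotheses of (P1).
\item[(iii)] $v(u,c)=S-\nu_{|A|}$ if $u$ covers $c=c(A,a)$.
\end{enumerate}

\emph{The bounds (ii).} The cop moves to $z$. The robber makes the safe move to
a high room provided by (P1); the next position is then worth at least $S-1$.

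\emph{The bounds (iii).} Let $k=|A|$. The cop moves to each of the $k$ high
neighbors of $c$ with probability $\frac{1}{S+k}$, and otherwise to $z$.
According to whether or not the robber moves to a high room, the next position
is worth, in expectation, at most
\[
\frac{S(S-1)+(k-1)S}{S+k}\qquad\text{or}\qquad\frac{S(S-2)+kS}{S+k}.
\]
Both numbers equal $S-\frac{2S}{S+k}=S-\nu_{k}-1$. The robber moves to each
high neighbor of $c$ with probability $\frac{2}{S+k}$, and otherwise to the low
room provided by (P2). He obtains $S-2+\frac{2k}{S+k}$ if the cop moves to $z$,
and at least $S\left(1-\frac{2}{S+k}\right)$ otherwise. Again both numbers
equal $S-\nu_{k}-1$.

\emph{The bounds (i) for tails and connectors.} Tails are handled by Lemma
\ref{tail}. At $(z,c)$ the cop moves to each neighbor of $c$ in $H$ with
probability $3/S$, and otherwise to $c$. If the robber enters the tail, he
obtains at most $L+1\leq S-3$. After any other move he is captured with
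probability at least $3/S$ (en passant, if he moves to $z$), so he again
obtains at most $S-3$.

\emph{The bounds (i) for a room $r$.} Let $W=N[r]\setminus\{z\}$. Define a
$W\times W$ matrix $E$ by $E_{uy}=-h_{|A|}(S)$ if $u$ covers $y=c(A,a)$, and
$E_{uy}=0$ otherwise. By (ii) and (iii),
\[
v(u,y)=S-S(I+E)_{uy}\qquad(u,y\in W).
\]
The matrix $E$ is nilpotent, so
$\psi=\mathbf{1}^{\top}(I+E)^{-1}\mathbf{1}
=\sum_{j}\mathbf{1}^{\top}(-E)^{j}\mathbf{1}$ is a sum over chains. Using
(\ref{main}) we get
\[
\psi=\left\{
\begin{array}{ll}
1+|I_{2}|+|I_{3}|+3Q(S)=S/2 & \text{if }r\text{ is high},\\
1+|I_{1}|+|I_{2}|+2Q(S)=S/3 & \text{if }r\text{ is low}.
\end{array}\right.
\]
Thus $\lambda=S/\psi$ equals $2$ or $3$, respectively, and we must show that
each player can guarantee $S-\lambda$ for the next position.

Every row and column of $E$ has $O(1)$ nonzero entries, each of size $O(1/S)$.
Therefore
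\[
\alpha=\psi^{-1}\mathbf{1}^{\top}(I+E)^{-1},\qquad
\beta=\psi^{-1}(I+E)^{-1}\mathbf{1}
\]
are probability distributions on $W$, with all entries equal to $(1+o(1))/|W|$.

Let the cop use $\alpha$. Every robber move in $W$ then yields $S-\lambda$. The
move to $z$ yields no more than staying at $r$: both lead to capture when the
cop moves to $r$, and staying is worth $S$ otherwise.

Let the robber use $\beta$. Every cop move in $W$ then yields $S-\lambda$, and
every move in $H\setminus W$ yields at least $S-1$. It remains to consider a
cop who stays at $z$. The difference $S-v(z,y)$ is $1$ for a high room, $2$ for
a low room and, by Lemma \ref{tail}, less than $4$ for a connector. Counting
the three kinds of nodes in $W$ and using $n\geq4s$, we see that the mean of
this difference under $\beta$ is at most
\[
\frac{5n+9s}{3n+3s}+o(1)\leq\frac{29}{15}+o(1)\qquad\text{or}\qquad
\frac{2n+17s}{2n+2s}+o(1)\leq\frac{5}{2}+o(1)
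\]
when $r$ is high or low, respectively. This is less than $\lambda$ for large
$S$, and so (i)--(iii) hold.

Finally, the cop can reach $z$ within $L+1$ rounds, so $CT(G)\leq L+S$.
Conversely, let him start at the end of a tail, and let the robber wait in a
high room for $L$ rounds. By (ii) the position is then worth at least $S$.
Hence $CT(G)=L+S$.
\end{proof}

\subsection{From a Field to an Equation}

Fix an integer $d\geq2$ and put $K_{0}=\{2,\ldots,d+2\}$. Let $U_{j}$ be the
space of real rational functions which are finite at $\infty$, have a pole of
order at most $j$ at $0$, have at most simple poles at the points $-k$ with
$k\in K_{0}$, and have no other poles. Put $U=U_{d+1}$. By a \emph{generator}
we mean the constant $1$, or a function $Q_{B}+4s_{B}$ with $B=B_{K,q}$ and
$K\subseteq K_{0}$. The generators belong to $U\cap\mathbb{Q}(X)$. Let
$\mathcal{C}$ be the set of their finite nonnegative real combinations.

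\begin{lemma}
\label{interior}There is a $\Phi\in U_{2}\cap\mathbb{Q}(X)$ with
$\Phi(\infty)=0$ such that, for every $M>0$ and every sufficiently small
$\eta>0$ (depending on $M$), the function
\[
\Phi^{\ast}=\left(\tfrac{1}{6}+M\Phi\right)\left(1+\eta/X\right)^{d-1}
\]
lies in the interior of $\mathcal{C}$ in $U$. In particular, the generators
span $U$.
\end{lemma}

\begin{proof}
Fix a nonempty $K\subseteq K_{0}$, let $\kappa=\max K$ and $B=B_{K,q}$. Divide
$Q_{B}+4s_{B}$ by $\binom{2q-1}{q-1}\binom{q-1}{\kappa-1}$ and let
$q\to\infty$. Only the chains with $|A_{0}|=q$ and $|A_{1}|=\kappa$ contribute
to the limit. Hence the closure $\overline{\mathcal{C}}$ contains a function
\[
\Phi_{K}=\sum_{K':\ \kappa\in K'\subseteq K}m_{K'}\prod_{k\in K'}h_{k}
\]
with positive integers $m_{K'}$. It vanishes at $\infty$ and lies in $U_{|K|}$,
and in its expansion at $0$ the coefficient of $X^{-|K|}$ is positive.

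The functions $1$ and $\Phi_{K}$ with $|K|\leq2$ span $U_{2}$. Indeed, their
span contains all $h_{k}$ and all $h_{k}h_{l}$ with $k\neq l$. The residue of
$h_{k}h_{l}$ at $0$ is $-\frac{2}{k}-\frac{2}{l}$, and its three residues sum
to zero. Modulo the span of the $h_{k}$ we have
$\frac{1}{X+k}\equiv\frac{1}{2X}$, and consequently
\[
h_{k}h_{l}\equiv\frac{1}{X^{2}}-\left(\frac{1}{k}+\frac{1}{l}\right)\frac{1}{X}.
\]
The pairs $\{2,3\}$ and $\{2,4\}$ give $1/X$ and $1/X^{2}$, and then every
$1/(X+k)$.

Put $\Phi=\sum_{1\leq|K|\leq2}\Phi_{K}$ and $\Phi_{0}=\frac{1}{6}+M\Phi$. The
coefficient of $X^{-2}$ in $\Phi_{0}$ is positive. So, for $3\leq j\leq d+1$,
the coefficient of $X^{-j}$ in $\Phi^{\ast}$ has the form
$c\,\eta^{j-2}+O(\eta^{j-1})$ with $c>0$. For $j=d+1,\ldots,3$ in turn, remove
the term $X^{-j}$ by subtracting a multiple of some $\Phi_{K}$ with $|K|=j$.
The multiplier has the same form, so it is positive for small $\eta$. What
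remains is an element $\Phi_{0}+O(\eta)$ of $U_{2}$. Like $\Phi_{0}$, it is a
strictly positive combination of $1$ and the $\Phi_{K}$ with $|K|\leq2$.

We have written $\Phi^{\ast}$ as a strictly positive combination of elements of
$\overline{\mathcal{C}}$ which span $U$. It is therefore interior to
$\overline{\mathcal{C}}$ and, by convexity, to $\mathcal{C}$.
\end{proof}

The next lemma is a standard variant of Pisot's theorem (see \cite{Salem}).

\begin{lemma}
\label{pisot}Let $F$ be a real number field of degree $d\geq2$, with ring of
integers $\mathcal{O}$. For every positive integer $D$ and every real $\eta$
there is a sequence of elements $S\in D\mathcal{O}$ such that $S\to+\infty$ and
$\sigma(S)\to-\eta$ for each of the other $d-1$ embeddings
$\sigma:F\to\mathbb{C}$.
\end{lemma}

\begin{proof}
In the Minkowski embedding $D\mathcal{O}$ is a full lattice; let $\rho$ be its
covering radius in the maximum norm. Given $\varepsilon>0$, Minkowski's theorem
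provides a nonzero $\xi\in\mathcal{O}$ with $|\sigma(\xi)|<\varepsilon$ for all
the other embeddings. Divide the point $(R,-\eta,\ldots,-\eta)$ coordinatewise
by the image of $\xi$, take a nearest lattice point, and multiply it by $\xi$.
The result $S\in D\mathcal{O}$ satisfies $|S-R|\leq\rho|\xi|$ and
$|\sigma(S)+\eta|\leq\rho\varepsilon$. Here $R$ may be as large as we wish.
\end{proof}

We are ready for the main theorem.

\begin{theorem}
\label{fields}A subfield $F$ of $\mathbb{R}$ equals $\mathbb{Q}(CT(G))$ for
some finite cop-win graph $G$, played with one cop, if and only if $F$ has
finite degree over $\mathbb{Q}$.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{alg}, and a single edge gives $F=\mathbb{Q}$. Let $F$
have degree $d\geq2$, and let $\Lambda$ be the additive group generated by the
generators. Since they span $U$, every element of $U\cap\mathbb{Q}(X)$ has a
positive integer multiple in $\Lambda$. With $\Phi$ as in Lemma \ref{interior},
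we make the following choices in order.
\begin{enumerate}
\item A positive integer $M$ with $MX\Phi\in\Lambda$. Put
$\Phi_{0}=\frac{1}{6}+M\Phi$.
\item A positive integer $D$ with $DX^{1-i}\Phi_{0}\in\Lambda$ for
$i=1,\ldots,d$.
\item An $\eta>0$ for which $\Phi^{\ast}$ is interior to $\mathcal{C}$.
\item Finitely many generators $\Gamma_{1},\ldots,\Gamma_{p}$, such that the
group $\Lambda_{0}$ which they generate contains the $d+1$ functions above, and
$\Phi^{\ast}$ is interior to the set of their nonnegative combinations.
\end{enumerate}

Let $S$ run through the sequence of Lemma \ref{pisot}. Eventually $S$ differs
from its images under all the other embeddings, so $F=\mathbb{Q}(S)$. Write its
minimal polynomial as
\[
P(X)=X^{d}+\sum_{i=1}^{d}a_{i}X^{d-i}=(X-S)P_{1}(X).
\]
The $a_{i}$ are integers divisible by $D$, and $P_{1}\to(X+\eta)^{d-1}$. Define
\[
\Psi=\frac{X}{6}-\frac{\Phi_{0}P}{X^{d-1}}
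=-MX\Phi-\sum_{i=1}^{d}a_{i}X^{1-i}\Phi_{0}.
\]
Then $\Psi(S)=S/6$ and $\Psi\in\Lambda_{0}$. Moreover,
\[
\Psi=S\,\frac{\Phi_{0}P_{1}}{X^{d-1}}
+X\left(\frac{1}{6}-\frac{\Phi_{0}P_{1}}{X^{d-1}}\right),
\]
and the second summand stays bounded in $U$. Hence $\Psi/S\to\Phi^{\ast}$. It
follows that $\Psi=\sum_{j}\lambda_{j}\Gamma_{j}$ with real coefficients which
all tend to $+\infty$.

The function $\Psi-\sum_{j}\lfloor\lambda_{j}\rfloor\Gamma_{j}$ is bounded in
$U$ and belongs to $\Lambda_{0}$. This group is discrete, being generated by
finitely many rational vectors. So only finitely many such functions occur, and
they are integer combinations of the $\Gamma_{j}$ with bounded coefficients.
For large $S$, therefore, $\Psi$ is a \emph{nonnegative integer} combination of
the $\Gamma_{j}$.

By the definition of the generators this means $\Psi=n+\sum_{i}Q_{B_{i}}$,
where $n\geq4\sum_{i}s_{B_{i}}$ is an integer and the blocks $B_{i}$ come from
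a finite set which does not depend on $S$. Since $\Psi(S)=S/6$, Lemma
\ref{realize} applies for large $S$. It gives a cop-win graph with
$CT(G)\in S+\mathbb{Z}$, and so $\mathbb{Q}(CT(G))=F$.
\end{proof}

\begin{example}
\normalfont Let $F$ be generated by the real root of $X^{5}-X-1$, a polynomial
whose Galois group is the symmetric group on five letters. Theorem \ref{fields}
gives a cop-win graph whose capture time cannot be expressed by radicals.
\end{example}

\section{Exact Computation\label{sec4}}

The graphs of Section \ref{sec3} are very large. We now describe small cones
with tails whose values are computed by circuits.

\subsection{The Values of a Network}

\begin{definition}
A \emph{network} is a finite set of \emph{rooms}, arranged in levels
$0,\ldots,T$. Each room is one of the following:
\begin{enumerate}
\item a \emph{source}, which has no inputs;
\item a \emph{gate}, whose inputs are two distinct rooms of the previous level;
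\item a member of a \emph{triangle}, i.e., of a set of three rooms on one
level, each having the other two as its inputs.
\end{enumerate}
The graph $H$ consists of the rooms together with one \emph{connector} for each
unordered pair of rooms of which one is an input of the other. The only edges
join each connector to its two rooms. Put $\ell=20T+100$ and
$L_{t}=\ell+5(T-t)+1$. The \emph{graph of the network} is the cone over $H$
with a tail of length $L_{t}$ at each room of level $t$, and a tail of length
$\ell$ at each connector.
\end{definition}

To a room $r$ with tail length $L$ we assign a number $S_{r}$. For a source,
$S_{r}=L+2$. For a room with inputs $r_{1},r_{2}$,
\begin{equation}
S_{r}=2+\frac{L+2}{1+1/S_{r_{1}}+1/S_{r_{2}}}. \label{gate}
\end{equation}
On a triangle we take the symmetric solution of (\ref{gate}),
\begin{equation}
S_{r}=\tfrac{1}{2}\left(L+2+\sqrt{(L+2)^{2}+16}\right). \label{triangle}
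\end{equation}

\begin{lemma}
\label{network}In the graph of a network, $v(z,r)=S_{r}-1$ for every room $r$.
\end{lemma}

\begin{proof}
For a room $r$ with tail length $L$ write $S_{r}=L+2+p$. If $r$ has inputs
$r_{1},r_{2}$, put $S_{j}=S_{r_{j}}$ and let $c_{j}$ be the connector between
$r$ and $r_{j}$. Equation (\ref{gate}) says that
\begin{equation}
p=\varepsilon_{1}+\varepsilon_{2},\qquad\text{where }
\varepsilon_{j}=1-\frac{L+p}{S_{j}}. \label{eps}
\end{equation}
Induction on the level gives $S_{j}\in[L+2,L+8]$, $|S_{1}-S_{2}|\leq1$ and
$0\leq p\leq\frac{16}{L+10}<\frac{1}{3}$. In particular
$\ell+3\leq S_{r}\leq5\ell/4$. We now apply both parts of Lemma \ref{check}.

\medskip\noindent\underline{\textbf{Part 1}}. We prove the following upper
bounds.
\begin{enumerate}
\item[(a)] $v(z,r)\leq S_{r}-1$ for rooms, and $v(z,c)\leq\ell+2$ for
connectors.
\item[(b)] Let $u\in H$. Then $v(u,y)\leq5\ell/4$ for all $y$. If $c$ joins
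rooms $r,r'$ with $S_{r}\geq S_{r'}$, then $v(u,y)\leq S_{r}$ for all
$y\in N[c]\setminus\{z\}$.
\item[(c)] $v(r,c)\leq L-1$ if $c$ joins $r$ to a room of the next level.
\end{enumerate}
For (b) the cop moves to $z$, and we use (a) and Lemma \ref{tail}.

For (c) he moves to $z$ with probability $0.9$ and otherwise stays at $r$. A
robber move to $r$ yields at most $0.9(L+2)$, and a move to $z$ at most
$\ell/8$. Any other move yields at most $0.9(L-3)+0.1(L+3)$. All three numbers
are at most $L-2$.

At $(z,c)$ the cop chooses uniformly among $c$ and its two rooms. Entering the
tail yields at most $\ell+1$, and any other move at most
$\frac{2}{3}\cdot\frac{5\ell}{4}$.

At $(z,r)$ he moves to $c_{j}$ with probability $\varepsilon_{j}$ and to $r$
with probability $1-p$; for a source, $p=0$. Entering the tail yields $L+p$. A
move to $c_{j}$ yields at most $(1-\varepsilon_{j})S_{j}=L+p$. A move to another
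connector yields at most $(1-p)(L-1)+p(L+3)\leq L+p$. Staying at $r$ or moving
to $z$ yields at most $p\cdot5\ell/4\leq L$.

\medskip\noindent\underline{\textbf{Part 2}}. We prove the following lower
bounds.
\begin{enumerate}
\item[(d)] $v(x,r)\geq S_{r}-1$ whenever $x\neq r$ is not on the tail of $r$.
\item[(e)] $v(r,c_{j})\geq S_{j}$ and $v(c_{3-j},c_{j})\geq S_{j}$ for $j=1,2$.
\end{enumerate}
For (e) the robber moves safely to $r_{j}$. For a source, (d) follows from
Lemma \ref{tail}. If $x$ is not adjacent to $r$, the robber stays in place. Two
cases remain; in both, Lemma \ref{tail} shows that reaching $c_{1}$ or $c_{2}$
uncaptured is worth at least $\ell+1$.

Suppose that $x\notin\{c_{1},c_{2}\}$, and put
$\pi=(1+1/S_{1}+1/S_{2})^{-1}$. The robber enters the tail with probability
$\pi$ and moves to $c_{j}$ with probability $\pi/S_{j}$. Against a cop move to
$r$, $c_{1}$ or $c_{2}$ he obtains at least $\pi(L+2)=L+p$. Against any other
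move he obtains at least
$\pi\left(L+1+\frac{\ell+1}{S_{1}}+\frac{\ell+1}{S_{2}}\right)\geq\pi(L+2)$.

Suppose that $x=c_{1}$; the case $x=c_{2}$ is symmetric. The robber moves to
$c_{2}$ with probability $3/L$ and otherwise enters the tail. Against a cop
move to $r$ he obtains, by (\ref{eps}), at least
\[
L+\frac{3(S_{2}-L)}{L}\geq L+\frac{S_{1}+S_{2}-2L}{L}\geq L+p.
\]
Against any other move he obtains at least
$L+1-3(L-\ell)/L\geq L+\frac{2}{5}\geq L+p$.
\end{proof}

\subsection{Degree and Hardness}

\begin{theorem}
\label{degree}There is a constant $c>0$ such that, for all large $n$, some
position of the one-cop game on a cop-win graph with at most $n$ nodes has a
value of algebraic degree at least $2^{c\sqrt{n}/\log n}$.
\end{theorem}

\begin{proof}
Put $u_{t}=L_{t}+2$, and let $F_{t}$ be the field generated by the numbers
$\sqrt{u_{i}^{2}+16}$ with $i<t$. We construct rooms $r_{t}$ on level $t$ with
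$\mathbb{Q}(S_{r_{t}})=F_{t}$. Let $r_{0}$ be a source, and let $r_{t+1}$ be a
gate whose inputs are $r_{t}$ and a new room $r'$ on level $t$. If
$F_{t+1}=F_{t}$, take $r'$ to be a source. Otherwise take it in a new triangle.

By (\ref{gate}), $S_{r_{t+1}}$ generates the same field as $\alpha+\beta$,
where $\alpha=1/S_{r_{t}}$ and $\beta=1/S_{r'}$. This settles the first case.
In the second, let an automorphism $\sigma$ of the Galois extension
$F_{t+1}/\mathbb{Q}$ fix $\alpha+\beta$. Then
$\beta-\sigma\beta=\sigma\alpha-\alpha\in F_{t}$. By (\ref{triangle}) this
number is a rational multiple of $\sqrt{u_{t}^{2}+16}\notin F_{t}$, so it is
zero. Hence $\sigma$ is the identity and $\mathbb{Q}(\alpha+\beta)=F_{t+1}$.

We have $[F_{T}:\mathbb{Q}]=2^{\rho}$, where $\rho$ is the rank, modulo
squares, of the integers $u_{t}^{2}+16$ with $t<T$. Let $T$ be large, and let
$q\equiv1\pmod4$ be a prime with $T/4<q\leq T/2$. The $u_{t}$ form an
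arithmetic progression with difference $5$. So two of them, $u$ and $u+5q$, are
square roots of $-16$ modulo $q$. Their squares differ modulo $q^{2}$, and thus
$q$ divides some $u_{t}^{2}+16$ exactly once. It follows that $q$ divides a
member of any basis chosen from these integers. Each of them is $O(T^{2})$, so
it is divisible by at most two such primes. By the prime number theorem for
arithmetic progressions, $\rho=\Omega(T/\log T)$.

The graph has $O(T^{2})$ nodes, and $v(z,r_{T})$ has degree $2^{\rho}$ by Lemma
\ref{network}.
\end{proof}

The problem PosSLP \cite{ABKM} asks whether the integer computed from $0$ and
$1$ by a given circuit with operations $+,-,\times$ is positive.

\begin{theorem}
\label{posslp}PosSLP has a polynomial-time many-one reduction to the following
problem: given a cop-win graph and nodes $z,r,r'$, decide whether
$v(z,r)<v(z,r')$ in the one-cop game. The two values in the reduction are
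rational.
\end{theorem}

\begin{proof}
We use a network without triangles, so every $S_{r}$ is rational. Every room is
created in two copies with the same inputs; this allows a gate to use the same
number twice. Call $1/S_{r}$ the \emph{weight} of $r$. By (\ref{gate}), a gate
on level $t$ whose input weights sum to $s$ has weight
\[
M_{t}(s)=\frac{1+s}{2s+L_{t}+4}.
\]
For $s\geq0$ both $M_{t}'$ and $-M_{t}''$ lie in $(0,\frac{1}{2})$, and their
logarithmic derivatives have absolute value at most $\frac{1}{2}$. The
\emph{spread} of a level is the difference between its largest and smallest
weights. After level $1$ we use only gates, so from there on the spread does
not increase.

\medskip\noindent\underline{\textbf{Part 1}}. A \emph{signal} is an ordered
pair of rooms on one level, with weights $a^{+},a^{-}$; we identify it with the
number $a=a^{+}-a^{-}$. Exchanging the rooms negates it. Let $a,b$ be signals
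on level $t$. By the mean value theorem, one further level produces the signal
\begin{equation}
M_{t+1}(a^{+}+b^{+})-M_{t+1}(a^{-}+b^{-})=M_{t+1}'(\xi)\,(a+b). \label{sum}
\end{equation}
Using the four gates with weights $w_{\pm\pm}=M_{t+1}(a^{\pm}+b^{\pm})$, two
further levels produce
\begin{equation}
M_{t+2}(w_{+-}+w_{-+})-M_{t+2}(w_{++}+w_{--})
=-M_{t+2}'(\xi')M_{t+1}''(\xi'')\,ab. \label{product}
\end{equation}
Suppose that level $t$ has spread at most $\varepsilon$. Then each of
$\xi,\xi',\xi''$ is confined to an interval of length $2\varepsilon$ which does
not depend on $a,b$. So the factor multiplying $a+b$ or $ab$ is a positive
constant, depending only on the level and the operation, times $e^{\theta}$
with $|\theta|\leq2\varepsilon$.

\medskip\noindent\underline{\textbf{Part 2}}. Replacing the output $Z$ of the
given circuit by $2Z-1$, we may assume that it is nonzero. With polynomial
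overhead, arrange the circuit in layers $0,\ldots,m$. Layer $0$ contains $0$
and $1$. Each later layer reads only the preceding one, and consists either of
sums and differences or of products. A number is carried forward by adding $0$
or multiplying by $1$.

On level $1$ of the network place a source, and a gate fed by two sources. They
form a nonzero signal of absolute value less than $\frac{1}{4}$. Square it
$m+1$ times by (\ref{product}). We reach a level consisting only of one signal
$\varepsilon$ and the copies of its rooms, where
$0<\varepsilon<4^{-2^{m+1}}$. This level has spread $\varepsilon$. Let the
signal $\varepsilon$ represent $1$, let a room paired with its copy represent
$0$, and simulate the layers of the circuit by (\ref{sum}) and (\ref{product}).

Divide the signals of each layer by a suitable common positive constant. The
normalized signals then perform the computation of the circuit, except that
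every result is multiplied by a factor within $4\varepsilon$ of $1$. Put
$R_{i}=4^{2^{i}}$. The exact numbers in layer $i$ have absolute value at most
$R_{i}/4$. We claim that the errors in layer $i$ are at most
$\varepsilon R_{i}^{2}$, which is less than $1$. This holds for $i=0$. If it
holds for $i$, a sum, difference or product of two normalized signals has error
at most $\frac{3}{4}\varepsilon R_{i}^{3}$ and absolute value at most
$R_{i}^{2}/4$. After multiplication by the extra factor its error is at most
$\frac{3}{4}\varepsilon R_{i}^{3}+\varepsilon R_{i}^{2}\leq
\varepsilon R_{i+1}^{2}$.

Hence the final signal $(r,r')$ has the sign of the output. By Lemma
\ref{network} it is positive exactly when $v(z,r)<v(z,r')$. The network has
$O(m)$ levels and polynomially many rooms, so its graph can be written down in
polynomial time.
\end{proof}

\begin{remark}
\normalfont Only exact comparison is difficult on these graphs. Let $v_{t}$ be
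the $t$-th iterate of (\ref{opt}) starting from $0$, and let $C=CT(G)$. If
$v_{t}\geq\gamma v$ with $0\leq\gamma\leq1$, then at positions with $x\neq y$
we have
$v_{t+1}\geq1+\gamma(v-1)\geq\left(\gamma+\frac{1-\gamma}{C}\right)v$. Thus
$0\leq v-v_{t}\leq C(1-1/C)^{t}$. The graph of a network has $C\leq3\ell$, so
polynomially many iterations give polynomially many digits of every value.
\end{remark}

\section{Related Work\label{sec5}}

The turn-based game goes back to Quilliot and to Nowakowski and Winkler
\cite{NW}, and its capture times can be computed by the method of Hahn and
MacGillivray \cite{HM}. Randomized pursuit with simultaneous moves was studied,
mainly under restricted visibility, by Isler, Kannan and Khanna \cite{IKK}. We
take the game CCCR, its value and the quantity $CT(G)$ from \cite{KK}. We know
of no earlier result on the number fields generated by these values, or on the
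hardness of computing them exactly.

More is known for general stochastic games. Hansen et al.\ \cite{HKLMT} showed
that the degree of the value can be exponential in the number of states. Asadi
and Chatterjee proved that every real algebraic number is the value of an
absorbing recursive game \cite{AC1}, and that the exact threshold problem for
concurrent stochastic games is PosSLP-hard \cite{AC2}. In contrast, the recent
preprint \cite{Approx} gives a polynomial-time algorithm for approximating the
values of such games. These lower bounds are for games whose transitions and
payoffs can be freely prescribed, so they do not apply to CCCR, where only an
undirected graph can be chosen. Our theorems show that the same phenomena
survive this restriction.

Several ingredients of our proofs have precedents. Passing from a generator
with one dominant conjugate to nonnegative integer data, by means of lattice
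points deep inside a convex cone, is in the spirit of Lind's theorem on Perron
numbers \cite{Lind}. Representing an integer as the difference of two outputs
of a layered monotone circuit is used for PosSLP-hardness by Etessami and
Yannakakis \cite{EY}. Extracting products from the second-order term of a
nonlinear function at a very small scale is used by Miltzow and Schmiermann
\cite{MS}.

\section{Concluding Remarks\label{sec6}}

Our results leave two kinds of questions open. The first kind is arithmetic.
Theorem \ref{fields} determines the \emph{fields} generated by capture times,
but not the individual numbers.
\begin{enumerate}
\item Is every sufficiently large real algebraic number the capture time of a
cop-win graph?
\item Does Theorem \ref{fields} remain true for planar graphs, or for graphs
whose capture time is bounded by an absolute constant?
\end{enumerate}

\noindent The second kind concerns size and complexity.
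\begin{enumerate}
\item Can the degree in Theorem \ref{degree} be raised to $2^{\Omega(n)}$? The
square root in our bound comes from the lengths of the tails.
\item Theorem \ref{posslp} compares two values with each other. Is it also
PosSLP-hard to compare one value with a rational number written in binary?
\end{enumerate}

\end{document}
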